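# The Quantum Query Complexity of Label-Invariant Problems below the Birthday Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $f:[N]\to[n]$ describes an $N$-grained distribution, namely that of its value at a random point. We study the number of quantum queries needed to tell apart two functions that are known only up to relabeling. Let $p$ be the largest probability in either distribution. We prove that, whenever this number is below a small constant times $1/\sqrt p$, it is given up to an absolute constant factor by an explicit formula in the collision probabilities. We do not assume that any moments match, or that the preimages have constant size.

As a consequence, we determine up to a constant factor the quantum query complexity of testing *every* label-invariant property, for a constant proximity parameter and under the promise that all probabilities are $O(1/n)$. In this setting the complexity is always $O(s^{2/3})$, where $s$ is the classical sample complexity.

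## 1 Introduction

Lower bounds for label-invariant properties are typically proved by exhibiting two distributions with the same low-order collision probabilities. This paper shows that for quantum algorithms, up to a natural threshold, a quantitative form of this method gives the right answer for every pair of distributions. We start by reviewing the model.

### 1.1 Quantum distribution testing at a glance

A function $f:[N]\to[n]$ describes the distribution $P_f(i)=|f^{-1}(i)|/N$. The distributions so obtained are exactly the *$N$-grained* ones, whose probabilities are all multiples of $1/N$. Following [7], an algorithm accesses $P_f$ by quantum queries $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. We count only queries, and we allow any relation between $N$ and $n$. Let $p(f)=\max_iP_f(i)$.

**Definition 1** (label-invariant problems): *A* relabeling *of $f$ is a function $\sigma\circ f\circ\pi$, where $\pi$ and $\sigma$ are permutations of $[N]$ and $[n]$. A* label-invariant problem *is a pair $(\mathcal Y,\mathcal N)$ of disjoint non-empty sets of functions, each closed under relabeling. Its* quantum query complexity $\mathsf Q(\mathcal Y,\mathcal N)$ *is the least number of queries with which one can accept each member of $\mathcal Y$, and reject each member of $\mathcal N$, with probability at least $2/3$. If the two sets consist of the relabelings of $f$ and of $g$, we write $\mathsf Q(f,g)$.*

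A property $\mathcal D$ of distributions over $[n]$ is label-invariant if it is closed under permuting $[n]$. In the problem of *$\epsilon$-testing* $\mathcal D$, we must accept $f$ if $P_f\in\mathcal D$, and reject it if $P_f$ is at total variation distance more than $\epsilon$ from all members of $\mathcal D$.

**Matching collision probabilities.** Consider two distributions with probabilities $O(1/n)$ that have the same $j$-way collision probabilities for all $j<k$, where $k$ is a constant. Distinguishing them up to relabeling takes $\Omega(n^{1-1/k})$ classical samples [19], and there is a version of this bound for approximate matching [21]. Goldreich and Ron [12] constructed such pairs in order to show that testing $m$-grained distributions takes $\Omega(m^c)$ samples, for every $c<1$. Their conjectured bound of $\Omega(m/\log m)$ was proved in [9]. They also noted that, for distributions with probabilities $O(1/n)$ of the type that they use, estimating a few collision probabilities suffices for testing.

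**The quantum setting.** The quantum counterpart of the exponent $1-1/k$ is
$$a_k\stackrel{\rm def}{=}\frac{2^{k-1}-1}{2^k-1}.$$
It governs the collision problem for $k=2$ [6, 1], and the task of finding a $k$-collision in a random function [13, 16]. A quantum version of the method of [19] was asked for in [2, 3], and was recently provided by Kayal, Magniez, Sen and Szabó [14]. In particular, for bounded multiplicities they turn $k-1$ proportional moments into an $\Omega(N^{a_k})$ lower bound, which is tight for testing $k$-distinctness. For other recent bounds on collision problems see [4, 17, 18].

These results concern particular problems, or pairs whose moments match. We ask for the complexity of an *arbitrary* pair, whose collision probabilities may differ at every order, by different amounts and on different scales.

### 1.2 Our results

Let $w_i=|f^{-1}(i)|$ and $(w)_j=w(w-1)\cdots(w-j+1)$. Define
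$$\kappa_j(f)=\frac1{N^j}\sum_{i\in[n]}(w_i)_j\qquad\text{and, for } j\ge2,\qquad\rho_j(f)=\frac{\kappa_j(f)}{\kappa_{j-1}(f)},$$
where $0/0=0$. Thus $\kappa_j(f)$ is the probability that $j$ random points are distinct and collide, and $\rho_j(f)\le p(f)$ is the probability that a random point extends a random $(j-1)$-collision. For two functions $f,g$ and a real $q>0$, let $c_1=q$, and for $j\geq 2$ let
$$c_j=q\sqrt{c_{j-1}\,\rho_j(f)},\qquad\Delta_j=q\sqrt{c_{j-1}}\cdot\left|\sqrt{\rho_j(f)}-\sqrt{\rho_j(g)}\right|.\tag1$$
Intuitively, $c_j$ is the number of $j$-collisions that $q$ queries can collect, and $\Delta_j$ is the phase difference gained by trying to extend the collected $(j-1)$-collisions. Let $q^*(f,g)$ be the least $q$ for which some $\Delta_j$ reaches 1. Since $\Delta_j$ is proportional to $q^{2-2^{1-j}}$, we have
$$q^*(f,g)=\min_{j\ge2}\left(\left|\sqrt{\rho_j(f)}-\sqrt{\rho_j(g)}\right|\cdot\prod_{i=2}^{j-1}\rho_i(f)^{2^{i-j-1}}\right)^{-2^{j-1}/(2^j-1)}.\tag2$$

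**Theorem 2** (main result): *There is an absolute constant $\delta_0>0$ such that the following holds for all $N,n$ and all $f,g:[N]\to[n]$ that are not relabelings of one another. Let $p=\max(p(f),p(g))$ and $B=1/\sqrt p$.*

1. *$\mathsf Q(f,g)\ge\delta_0\cdot\min(q^*(f,g),B)$.*
2. *If $q^*(f,g)\le\delta_0B$, then $\mathsf Q(f,g)=O(q^*(f,g))$.*

*Hence $\min(\mathsf Q(f,g),B)=\Theta(\min(q^*(f,g),B))$, with absolute constants.*

We call $B$ the *birthday threshold*. Two special cases may help in reading Eq. (2). First, its $j^{\rm th}$ term is always at least $p^{-a_j}$. Therefore, for every $k$,
$$\kappa_j(f)=\kappa_j(g)\text{ for all }j<k\quad\Longrightarrow\quad\mathsf Q(f,g)\ge\delta_0\,p^{-a_k},\tag3$$
which is a bound of the type proved in [14]. Second, suppose that $\rho_i(f)=\Theta(1/n)$ for $2\le i<j$, and that $|\sqrt{\rho_j(f)}-\sqrt{\rho_j(g)}|=\eta/\sqrt n$. Then the $j^{\rm th}$ term is
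$$\Theta\left(n^{a_j}/\eta^{1-a_j}\right).\tag4$$
For uniformity testing, $j=2$ and $\eta=\Theta(\epsilon^2)$ give the bound $n^{1/3}/\epsilon^{4/3}$ attained by the tester of [8].

The next result says that, below the threshold, a problem is essentially as hard as its hardest pair.

**Theorem 3** (general problems): *Let $(\mathcal Y,\mathcal N)$ be a label-invariant problem in which every instance $h$ satisfies $p(h)\le1/B^2$, and let $q^*=\max_{f\in\mathcal Y,g\in\mathcal N}q^*(f,g)$. Then $\mathsf Q(\mathcal Y,\mathcal N)\ge\delta_0\min(q^*,B)$. If $q^*\le\delta_0B$, then*
$$\mathsf Q(\mathcal Y,\mathcal N)=O(q^*\cdot L\log L),\qquad\text{where }\ L=2+\log_2\frac{\log B}{\log(B/q^*)}.$$

Note that $L=O(\log\log B)$, and that $L=O(1)$ when $q^*\le B^{1-\Omega(1)}$. In the setting considered in [12], both the threshold and the factor $L\log L$ disappear.

**Theorem 4** (testing any label-invariant property): *Fix constants $t\ge1$ and $\epsilon>0$. Let $\mathcal D$ be a label-invariant property of distributions over $[n]$, and let $(\mathcal Y,\mathcal N)$ be the problem of $\epsilon$-testing $\mathcal D$ under the promise that all probabilities are at most $t/n$. Provided that $\mathcal Y$ and $\mathcal N$ are non-empty, the following hold with constants that depend only on $t$ and $\epsilon$.*

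1. *$\mathsf Q(\mathcal Y,\mathcal N)=\Theta\left(\max_{f\in\mathcal Y,g\in\mathcal N}q^*(f,g)\right)$.*
2. *If the problem can be solved with $s$ classical samples, then $\mathsf Q(\mathcal Y,\mathcal N)=O(s^{2/3})$.*

Thus every such property admits a polynomial quantum speed-up. The exponent $2/3$ cannot be improved, as the collision problem shows. For grained distributions we get the exact exponent. (The lower bound here uses only exact matching, as in [14].)

**Corollary 5** (grained distributions): *Fix an integer $d\ge1$ and a constant $\epsilon<1/(2d)$. Let $2m\le n=O(m)$, and let $N$ be a multiple of $2m$. Under the promise that all probabilities are at most $d/m$, the quantum query complexity of $\epsilon$-testing whether a distribution is $m$-grained is $\Theta(m^{a_{2d}})$.*

We mention that Theorem 2 is false without some threshold. Let $f$ and $g$ map half of the domain to a single value, and be one-to-one and two-to-one, respectively, on the other half. Then $q^*(f,g)=\Theta(N^{4/7})$, although $O(N^{1/3})$ queries suffice. On the other hand, Eq. (4) with $n=N$, $j=k$ and $\eta=N^{-1/2}$ gives the true complexity of $k$-distinctness [4], which lies above the threshold and is not covered by our proof. We leave open a characterization above the threshold.

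## 2 Proof of Theorem 2

For a function $h$ with preimage sizes $w_1,\dots,w_n$ and $\kappa_j(h)>0$, let $\mu_j$ be the distribution on $[n]$ that is proportional to $(w_i)_j$. Both parts of the proof use the identity
$$\mu_j(i)\cdot\frac{w_i-j}N=\rho_{j+1}(h)\cdot\mu_{j+1}(i),\tag5$$
whose right-hand side is read as zero if $\rho_{j+1}(h)=0$.

### 2.1 The lower bound

**Lemma 6** (main lemma): *Let $0<\delta\le1/8$ and $q\ge1$. Suppose that $q\sqrt p\le\delta$ and that $\Delta_j\le\delta$ for every $j\geq2$. Then, for any algorithm that makes at most $q$ queries, the probabilities of accepting a random relabeling of $f$ and a random relabeling of $g$ differ by $O(\sqrt\delta)$.*

Part 1 of Theorem 2 follows by taking a small $\delta=\delta_0$ and $q=\delta_0\min(q^*,B)$. (If this $q$ is below 1, there is nothing to prove.) We prove the lemma by showing that both random relabelings are simulated by one and the same oracle.

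**Lazy oracles.** We use Zhandry's compressed oracle [22], but let each new answer depend on the earlier ones. A *database* is a partial function $D$ on $[N]$. If $D(x)$ is undefined, then $D+(x,y)$ denotes its extension by $x\mapsto y$. A *rule* $\beta$ assigns a distribution $\beta(\cdot|D)$ to each database.

The *lazy oracle* of $\beta$ holds a register with orthonormal basis $\{|D\rangle\}$, which starts in $|\emptyset\rangle$. For a fixed $x$, this space splits into *blocks*, one for each $D$ that is undefined at $x$. The block of $D$ is spanned by $|D\rangle$ and the vectors $|D+(x,y)\rangle$. On this block let
$$C_x=I-(|D\rangle-|s\rangle)(\langle D|-\langle s|),\qquad\text{where }|s\rangle=\sum_y\sqrt{\beta(y|D)}\,|D+(x,y)\rangle.\tag6$$
This reflection swaps $|D\rangle$ and $|s\rangle$. Let $U_y$ be the unitary that delivers the answer $y$ to the algorithm. Let $O_x$ apply $U_{D(x)}$ if $D(x)$ is defined, and do nothing otherwise. The lazy oracle answers a query by applying $C_xO_xC_x$, controlled on $x$.

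In the *lazy permutation oracle*, the databases are partial injections from $[N]$ to $[N]$, and the rule is uniform over the unused values. The next lemma is a forward-query version of a theorem of Carolan and Majenz [10] (see also [20]). We prove it in Appendix A.

**Lemma 7** (lazy sampling of a permutation): *Suppose that an algorithm makes $T$ queries, each applying $U_{\pi(x)}$ controlled on $x$, where $U_1,\dots,U_N$ are fixed unitaries and $\pi$ is a uniformly random permutation of $[N]$. Replacing $\pi$ by the lazy permutation oracle changes the acceptance probability by $O(T/\sqrt N)$.*

**Good databases and the common oracle.** For a database $D$ with values in $[n]$, let $D_y=|D^{-1}(y)|$ and $\nu_j(D)=|\{y:D_y\ge j\}|$. Set $K=1/(4\delta)$, and let $\ell\ge2$ be the least index with $c_\ell\le1/K$. Let $b_j=c_j$ for $j<\ell$, and $b_\ell=1/K$. Define
$$\Psi(D)=\sum_{j=1}^{\ell}\frac{\nu_j(D)}{b_j},\qquad\chi(D)=\max\left(0,\,1-\frac{\Psi(D)}K\right).$$
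We call $D$ *good* if $\Psi(D)<K$. Note that $c_j\le\delta\sqrt{c_{j-1}}$, so all $c_j$ are at most $q$, and that $p\ge1/N$. Hence a good database with image $S$ and size $r$ has $D_y<\ell$ for all $y$, and
$$\sum_{y\in S}\frac1{c_{D_y}}\le K,\qquad|S|\le r\le Kq\le\min\left(\frac{\sqrt N}4,\frac{\delta}{4p}\right).\tag7$$

The *common rule* $\beta_*$ is defined as follows. For a good $D$, each $y\in S$ gets probability $\rho_{D_y+1}(f)$. These probabilities sum to at most $|S|p<1/2$, and the remaining mass is spread evenly over $[n]\setminus S$. On other databases the rule is arbitrary.

**The true rule.** Fix $h\in\{f,g\}$, with preimage sizes $w_i$. Let $\Omega_D$ be the set of pairs $\omega=(\sigma,M)$, where $\sigma$ is a permutation of $[n]$ and $M$ is a partial injection with $\sigma\circ h\circ M=D$. We call $D$ *feasible* if $\Omega_D\ne\emptyset$.

For a feasible $D$, choose $\omega\in\Omega_D$ uniformly, choose $z$ uniformly outside the image of $M$, and let $Y=\sigma(h(z))$. Denote the distribution of $Y$ by $\beta_h(\cdot|D)$. For any $x$ at which $D$ is undefined,
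$$\beta_h(y|D)=\frac{|\Omega_{D+(x,y)}|}{(N-r)\,|\Omega_D|}.\tag8$$
The following claim says that this rule is close to the common one, and that one more answer reveals little about $\omega$.

**Claim 8** (the next answer): *Every good $D$ is feasible and satisfies the following.*

1. *$\sum_y\left(\sqrt{\beta_h(y|D)}-\sqrt{\beta_*(y|D)}\right)^2=O(\delta/q^2)$.*
2. *If $u:[n]\to\mathbb C$ has $\mathrm E[u(Y)]=0$, then $\mathrm E_\omega\left|\mathrm E[u(Y)\,|\,\omega]\right|^2\le48p\cdot\mathrm E|u(Y)|^2$.*

**Proof:** For $2\le j<\ell$ we have $|\sqrt{\rho_j(h)/\rho_j(f)}-1|\le\delta/c_j\le1/4$, so $\rho_j(h)\ge\rho_j(f)/2>0$. In particular, the distributions $\mu_j$ of $h$ are defined for $j<\ell$. Let $\theta_j=\max_i\mu_j(i)$. Then $\theta_1\le p$, and Eq. (5) gives $\theta_j\le\theta_{j-1}p/\rho_j(h)$ whenever $\rho_j(h)>0$. For $2\le j<\ell$, it follows that
$$c_j^2\theta_j\le2q^2p\cdot c_{j-1}\theta_{j-1}\le2\delta^2c_{j-1}\theta_{j-1}\le c_{j-1}^2\theta_{j-1},$$
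where we used $c_{j-1}>4\delta$. Hence $c_j^2\theta_j\le\delta^2$ for all $j<\ell$, and Eq. (7) yields
$$\sum_{y\in S}\sqrt{\theta_{D_y}}\le\delta K=1/4.\tag9$$

Draw independent variables $I_y\sim\mu_{D_y}$, for $y\in S$. Two independent variables whose largest probabilities are $\theta$ and $\theta'$ coincide with probability at most $\sqrt{\theta\theta'}$. So, by Eq. (9), the event $\mathcal E$ that the $I_y$ are distinct has probability at least $1/2$.

For a given $\sigma$, the number of $M$ with $(\sigma,M)\in\Omega_D$ is $\prod_{y\in S}(w_{\sigma^{-1}(y)})_{D_y}$. Hence $D$ is feasible, and $(\sigma^{-1}(y))_{y\in S}$ is distributed as $(I_y)_{y\in S}$ conditioned on $\mathcal E$. Given these values, the rest of $\sigma^{-1}$ is a uniformly random bijection. Also,
$$\Pr[Y=y\,|\,\omega]=\frac{w_{\sigma^{-1}(y)}-D_y}{N-r}\le2p.$$
Thus $\beta_h(\cdot|D)$ gives mass at most $1/2$ to $S$, and by symmetry it is uniform on $[n]\setminus S$.

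*Part 1.* Fix $y\in S$ and let $j=D_y$. If $\rho_{j+1}(h)=0$, then $\beta_h(y|D)=0$. Otherwise, Eq. (5) gives
$$\beta_h(y|D)=\rho_{j+1}(h)\cdot\frac N{N-r}\cdot\frac{\alpha_{j+1}}{\alpha_j}.$$
Here $\alpha_i$ is the probability that a draw from $\mu_i$ avoids all $I_{y'}$ with $y'\ne y$, conditioned on the latter being distinct. By Eq. (9), $1-\sqrt{\theta_i}/2\le\alpha_i\le1$.

The number $\theta=\theta_jp/\rho_{j+1}(h)$ is at least $\max(\theta_j,\theta_{j+1})\ge1/N$, so $r/N\le\sqrt\theta/4$. Hence the factor that multiplies $\rho_{j+1}(h)$ lies in $[1/2,3]$ and equals $1\pm O(\sqrt\theta)$. In both cases we get
$$\beta_h(y|D)\ge\frac{\rho_{j+1}(h)}2,\qquad\left(\sqrt{\beta_h(y|D)}-\sqrt{\rho_{j+1}(h)}\right)^2=O(p\,\theta_j).\tag{10}$$
In addition, $(\sqrt{\rho_{j+1}(h)}-\sqrt{\rho_{j+1}(f)})^2\le\delta^2/(q^2c_j)$. By Eqs. (7) and (9), the elements of $S$ therefore contribute $O(p+K\delta^2/q^2)=O(\delta/q^2)$ to the sum in Part 1.

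Let $e,e'\le1/2$ be the masses that the two rules give to $S$. The other elements contribute $(\sqrt{1-e}-\sqrt{1-e'})^2\le(\sqrt e-\sqrt{e'})^2$. By the triangle inequality, this is at most the contribution of $S$.

*Part 2.* Let $\bar u$ be the average of $u$ over $[n]\setminus S$, and let $v=u-\bar u$. Then $|\bar u|^2\le2\,\mathrm E|u(Y)|^2$, so $\mathrm E|v(Y)|^2\le3\,\mathrm E|u(Y)|^2$. We need to bound the variance of $\mathrm E[v(Y)|\omega]=\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_{y\in S}v(y)\frac{w_{\sigma^{-1}(y)}-D_y}{N-r},\qquad\Sigma_2=\sum_{y\notin S}v(y)\frac{w_{\sigma^{-1}(y)}}{N-r}.$$
Conditioning on $\mathcal E$ increases a variance by a factor of at most 2. Using the independence of the $I_y$ and Eqs. (5) and (10),
$$\mathrm{Var}[\Sigma_1]\le2\sum_{y\in S}|v(y)|^2\cdot4p\,\rho_{D_y+1}(h)\le16p\sum_{y\in S}\beta_h(y|D)|v(y)|^2.$$
Let $n'=n-|S|$, which is at least 2 because $n\ge1/p$. Given $\sigma^{-1}$ on $S$, the variable $\Sigma_2$ has mean zero. By the variance formula for a sum over a random bijection, its conditional variance is at most
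$$\frac1{n'-1}\sum_{y\notin S}|v(y)|^2\cdot\sum_i\left(\frac{w_i}{N-r}\right)^2\le\frac{8p}{n'}\sum_{y\notin S}|v(y)|^2\le16p\sum_{y\notin S}\beta_h(y|D)|v(y)|^2.$$
Adding the two bounds gives $16p\,\mathrm E|v(Y)|^2$. ■

**Comparing the oracles.** Consider the algorithm running on $\sigma\circ h\circ\pi$. For each $\sigma$, replace $\pi$ by the lazy permutation oracle. By Lemma 7, this changes the acceptance probability by $O(q/\sqrt N)=O(\delta)$. Keeping $\sigma$ in uniform superposition, we obtain an oracle with basis states $|\sigma,M\rangle$. We denote its operators by $\widetilde C_x,\widetilde O_x$, and those of the lazy oracle of $\beta_*$ by $C^*_x,O_x$.

Let $J$ map $|D\rangle$ to the uniform superposition over $\Omega_D$, or to zero if $D$ is infeasible. View $\chi$ as a diagonal operator. The sets $\Omega_D$ are disjoint, so $\|J\chi\|\le1$. Furthermore, $\widetilde O_xJ\chi=J\chi O_x$, and $J\chi$ maps the initial state of the common oracle to that of the other oracle.

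**Claim 9** (a single step): *For every $x$, it holds that $\|\widetilde C_xJ\chi-J\chi C^*_x\|=O(\sqrt\delta/q)$.*

**Proof:** Both operators map the block of $D$ into the span of the $\omega\in\Omega_D$ and their extensions at $x$. These spans are orthogonal for different $D$, so we may treat each block separately. If $D$ is not good, then $\chi$ vanishes on its entire block. So let $D$ be good. Let $|s^*\rangle$ and $|s^h\rangle$ be the vectors of Eq. (6) for $\beta_*$ and $\beta_h$, and let $C^h_x$ be the reflection for $\beta_h$. Write
$$\widetilde C_xJ\chi-J\chi C_x^*=(\widetilde C_xJ-JC^h_x)\chi+J(C^h_x-C^*_x)\chi+J(C^*_x\chi-\chi C^*_x).$$

Consider the first term. By Eq. (8), $\widetilde C_x$ swaps $J|D\rangle$ and $J|s^h\rangle$. Hence $\widetilde C_xJ-JC_x^h$ vanishes on $|D\rangle$ and on $|s^h\rangle$. It also vanishes on the infeasible basis vectors. A vector of the block that is orthogonal to all of these has the form
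$$|\varphi\rangle=\sum_y\sqrt{\beta_h(y|D)}\,u(y)\,|D+(x,y)\rangle,\qquad\mathrm E[u(Y)]=0,$$
and satisfies $C_x^h|\varphi\rangle=|\varphi\rangle$ and $\|\varphi\|^2=\mathrm E|u(Y)|^2$. Let $|s_\omega\rangle$ be the uniform superposition of the extensions of $\omega$ at $x$. Then
$$(\widetilde C_x-I)J|\varphi\rangle=\frac1{\sqrt{|\Omega_D|}}\sum_{\omega\in\Omega_D}\mathrm E[u(Y)|\omega]\cdot(|\omega\rangle-|s_\omega\rangle).$$
By Part 2 of Claim 8, the first term has norm at most $\sqrt{96p}=O(\delta/q)$.

The second term has norm at most $2\sqrt2\,\|s^h-s^*\|$, which is $O(\sqrt\delta/q)$ by Part 1 of Claim 8.

The third term is unchanged if we replace $\chi$ by $\chi'=\chi-\chi(D)I$, which annihilates $|D\rangle$. So its norm is at most $2\sqrt2\,\|\chi's^*\|$. Adding $(x,y)$ to $D$ increases $\Psi$ by $1/b_{D_y+1}$, and $\rho_{j+1}(f)\le b_{j+1}^2/(q^2c_j)$ for $j<\ell$. Hence, by Eq. (7),
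$$\|\chi's^*\|^2\le\frac1{K^2}\sum_y\frac{\beta_*(y|D)}{b_{D_y+1}^2}\le\frac1{K^2q^2}\left(1+\sum_{y\in S}\frac1{c_{D_y}}\right)\le\frac2{Kq^2}=\frac{8\delta}{q^2}.\qquad■$$

**Proof of Lemma 6:** Let $\widetilde\psi$ and $\psi^*$ be the final joint states under the two oracles. The algorithm's own operations commute with $J\chi$. Applying Claim 9 twice per query, we get $\|\widetilde\psi-J\chi\psi^*\|=O(\sqrt\delta)$.

Since $\|J\chi\|\le1$, every projection $\Pi$ on the algorithm's registers satisfies $\|\Pi\widetilde\psi\|\le\|\Pi\psi^*\|+O(\sqrt\delta)$. Applying this to acceptance and to rejection, we see that the acceptance probability on a random relabeling of $h$ is within $O(\sqrt\delta)$ of that under the common oracle. The latter is the same for $h=f$ and $h=g$. ■

### 2.2 The upper bound

We collect collisions in stages, as in [13, 16], and then estimate a mean, as in [7, 8]. We use two known procedures.

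- *Finding all marked items* (by repeated search [5]). If an unknown number $z$ out of $R$ items are marked, then all of them can be found, with error probability $\gamma\le1/2$, using an expected number of $O(\sqrt{R(z+1)}\log(1/\gamma))$ queries.
- *Mean estimation* [15]. Given quantum access to $\xi:[N]\to\mathbb R$, one can use $O(q)$ queries to estimate the mean of $\xi$, with probability $0.99$, to within $1/q$ times its standard deviation.

Write $c_i(h)$ for the sequence of Eq. (1) computed from $h$. We call $\tilde\rho_2,\dots,\tilde\rho_k$ *valid advice* for $h$ if each product $\tilde\rho_2\cdots\tilde\rho_i$ is positive and within a factor 2 of $\kappa_i(h)$. In that case $\tilde\rho_i$ is within a factor 4 of $\rho_i(h)$. By induction, the sequence $\tilde c_i$ computed from the advice is then within a factor 4 of $c_i(h)$.

Suppose that $q\sqrt{p(h)}\le\delta_0\le1/2$ and $c_k(h)\ge1$. Since $c_i(h)\le\delta_0\sqrt{c_{i-1}(h)}$, we have $c_i(h)\ge2^{k-i}$ for all $i\le k$. Consequently, the advice is valid whenever
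$$q\sqrt{c_{i-1}(h)}\cdot\left|\sqrt{\tilde\rho_i}-\sqrt{\rho_i(h)}\right|\le\frac1{100}\qquad\text{for }2\le i\le k,\tag{11}$$
because Eq. (11) means that $\sqrt{\tilde\rho_i/\rho_i(h)}=1\pm\frac1{100c_i(h)}$.

**Lemma 10** (estimating one ratio): *For a sufficiently small absolute constant $\delta_0$, there is an algorithm that is given $q\ge1$, $k\ge1$ and $\tilde\rho_2,\dots,\tilde\rho_k$, makes $O(q)$ queries to $h$, and outputs $\hat\rho\geq0$. If $q\sqrt{p(h)}\le\delta_0$, $c_k(h)\ge1$, and the advice is valid for $h$, then with probability at least $0.9$,*
$$q\sqrt{c_k(h)}\cdot\left|\sqrt{\hat\rho}-\sqrt{\rho_{k+1}(h)}\right|\le\frac1{500}.\tag{12}$$
*The constant in the $O(q)$ is absolute.*

**Proof:** Let $\Gamma$ be a large constant, and take $\delta_0$ with $(\Gamma+16)\delta_0^2\le1/2$. Choose independent sets $R_1,\dots,R_k\subseteq[N]$, placing each point in $R_i$ independently with probability $\gamma_i$, where
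$$\gamma_1N=\Gamma2^{1-k}q,\qquad\gamma_iN=2q^2/\tilde c_i\quad(2\le i\le k).$$
Letting $W=Np(h)$ be the largest preimage size, we have $W\sum_i\gamma_i\le(\Gamma+16)\delta_0^2\le1/2$. In particular, the $\gamma_i$ are probabilities.

An *$i$-chain* is a tuple in $R_1\times\cdots\times R_i$ whose entries are distinct and have the same image. Let $Z_i$ be the number of $i$-chains. Using $q^2/\tilde c_l=\tilde c_l/(\tilde c_{l-1}\tilde\rho_l)$, we get
$$\mathrm E[Z_i]=\kappa_i(h)\prod_{l\le i}(\gamma_lN)=\Gamma\,2^{i-k}\,\tilde c_i\cdot\frac{\kappa_i(h)}{\tilde\rho_2\cdots\tilde\rho_i}\ge\frac\Gamma8\,2^{i-k}c_i(h)\ge1.$$

*Finding the chains.* We query all of $R_1$. Having listed the $(i-1)$-chains, we find all points of $R_i$ that extend one of them, with error probability $2^{i-k}/100$. There are at most $Z_i$ such points. By Cauchy–Schwarz, the expected cost of this stage is
$$O\left((k-i+1)\sqrt{\mathrm E|R_i|\cdot\mathrm E[Z_i+1]}\right)=O\left((k-i+1)\,2^{(i-k)/2}\sqrt\Gamma\,q\right).$$
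These costs sum to $O(q)$. We abort if the actual cost exceeds 100 times this bound.

*The estimate.* Let $\xi(x)$ be the number of $k$-chains that have image $h(x)$ and do not contain $x$. We estimate the mean $\bar\xi$ of $\xi$ with $O(q)$ queries, replace a negative estimate by zero, and divide by $Z_k$ to obtain $\hat\rho$.

Write $\rho=\rho_{k+1}(h)$, $A=\mathrm E[Z_k]$ and $v_y=(w_y-k)/N$. Let $X_y$ be the number of $k$-chains with image $y$. The $X_y$ are independent, and $\mathrm E[X_y]=A\mu_k(y)$. Given that one particular tuple is a chain, the expected number of chains with its image is at most $\prod_i(1+\gamma_iW)\le2$. Hence $\mathrm E[X_y^2]\le2A\mu_k(y)$.

Now $\bar\xi=\sum_yX_yv_y$, and the mean of $\xi^2$ is at most $\sum_yX_y^2v_y$. Under $\mu_k$, the variable $v_y$ lies in $[0,p(h)]$ and has mean $\rho$, by Eq. (5). Therefore
$$\mathrm{Var}[Z_k]\le2A,\qquad\mathrm E\left[(\bar\xi-\rho Z_k)^2\right]\le2A\rho\,p(h),\qquad\mathrm E\Big[\sum_yX_y^2v_y\Big]\le2A\rho.$$
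Recall that $p(h)\le1/q^2$ and $A\ge\Gamma c_k(h)/8$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ all the chains are found, $Z_k\ge A/2$, and both $|\bar\xi-\rho Z_k|$ and the error of the mean estimation are at most $15\sqrt{A\rho}/q$. In that case $|\hat\rho-\rho|\le60\sqrt{\rho/A}/q$, so $|\sqrt{\hat\rho}-\sqrt\rho|\le60/(q\sqrt A)$. This gives Eq. (12) for large enough $\Gamma$. ■

**Proof of Part 2 of Theorem 2:** Let $q=q^*(f,g)$, which is at least 1 by Eq. (2), and let $j$ be the *first* index with $\Delta_j\ge1/100$. Since $\Delta_j\le\delta_0\sqrt{c_{j-1}(f)}$, we have $c_{j-1}(f)\ge4$.

By the choice of $j$ and Eq. (11), $\kappa_i(f)$ and $\kappa_i(g)$ are within a factor 2 of each other for $i<j$. Hence $\rho_2(f),\dots,\rho_{j-1}(f)$ is valid advice for both functions, and $c_{j-1}(g)\ge c_{j-1}(f)/4\ge1$. On a relabeling of either function, Lemma 10 estimates $\sqrt{\rho_j}$ to within $1/(250q\sqrt{c_{j-1}(f)})$. This is less than half of the gap between the two possible values. ■

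**Digest.** The algorithm uses a single order $j$, and one may wonder why combining many orders does not help. The reason is that all orders compete for the same queries. This is captured by the single potential $\Psi$, which bounds the *sum* of the ratios $\nu_j/c_j$. Bounding each ratio separately would lose a factor that grows with the number of orders.

## 3 Proofs of Theorems 3 and 4 and of Corollary 5

**Proof of Theorem 3:** The lower bound is immediate from Theorem 2. For the upper bound, set $q=q^*$. In round $j=2,3,\dots$, we invoke Lemma 10 with advice $\tilde\rho_2,\dots,\tilde\rho_{j-1}$, and let $\tilde\rho_j$ be the median of $O(\log L)$ runs. We stop after the first round in which $\tilde c_j<4$, and we abort rather than enter a round $j>L$.

Call an instance $h$ *consistent* with the execution if every $\tilde\rho_j$ satisfies Eq. (12) for $h$, with $k=j-1$. We accept if and only if some member of $\mathcal Y$ is consistent.

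Suppose that $h$ is consistent with the rounds so far. We claim that each round $j$ starts with advice that is valid for $h$, and with $c_{j-1}(h)\ge1$. This holds for $j=2$. If it holds for round $j$, then
$$\tfrac12\left(c_j(h)-\tfrac1{500}\right)\le\tilde c_j\le2\left(c_j(h)+\tfrac1{500}\right).$$
So if we continue, then $c_j(h)\ge1$, and the extended advice is valid by Eq. (11). If we stop, then $c_j(h)\le9$.

By induction, $c_j(h)\le(q/B)\,B^{2^{1-j}}$ for $j\geq2$. Hence $c_j(h)\ge1$ implies $j\le L-1$, and we do not abort. It follows from Lemma 10 that the input is consistent with probability at least $2/3$.

It remains to show that $f\in\mathcal Y$ and $g\in\mathcal N$ cannot both be consistent. If they were, then each executed round $j$ would have $c_{j-1}(f)\le16c_{j-1}(g)$, and so $\Delta_j\le5/500$. For every later $j$ we would have $c_{j-1}(f)\le9$, and so $\Delta_j\le3\delta_0$. Then all $\Delta_j$ would be below 1, contradicting $q\ge q^*(f,g)$. ■

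For the remaining proofs let $F_j(P)=n^{j-1}\sum_iP(i)^j$. This is the $j^{\rm th}$ moment of $nP(i)$ for a uniformly chosen $i$.

**Claim 11** (a gap in one moment): *Fix constants $t$, $k$ and $\eta>0$. If $p(f),p(g)\le t/n$ and $|F_j(P_f)-F_j(P_g)|\ge\eta$ for some $j\le k$, then $q^*(f,g)=O(n^{a_k})$.*

**Proof:** The numbers $x_i=n\rho_i(f)$, $x'_i=n\rho_i(g)$ and $n/N$ all lie in $[0,t]$. Expanding powers into falling factorials gives
$$F_j(P_f)=\sum_{l=1}^jS(j,l)\,(n/N)^{j-l}\,x_2\cdots x_l,\tag{13}$$
where the $S(j,l)$ are the Stirling numbers of the second kind. So $|x_2\cdots x_l-x'_2\cdots x'_l|=\Omega(1)$ for some $l\le k$. Replacing one factor at a time, we find $i\le k$ such that $x_2\cdots x_{i-1}\cdot|x_i-x_i'|=\Omega(1)$. Each of these factors is then $\Theta(1)$, and Eq. (4) applies. ■

**Proof of Theorem 4:** Let $f\in\mathcal Y$ and $g\in\mathcal N$. Since $P_g$ is $\epsilon$-far from every permutation of $P_f$, the laws of $nP_f(i)$ and $nP_g(i)$ are at Wasserstein distance at least $2\epsilon$. The pairs of probability measures on $[0,t]$ at such a distance form a compact set, and each pair differs in some moment. Hence Claim 11 applies, with $k$ and $\eta$ that depend only on $t$ and $\epsilon$.

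Thus $q^*=O(n^{a_k})$ with $a_k<1/2$, and Part 1 follows from Theorem 3 with $B=\sqrt{n/t}$. (If $n$ is bounded by a constant, then $O(1)$ classical samples suffice.)

For Part 2 we use the following consequence of Valiant's "wishful thinking" theorem [21]. There is an absolute constant $\gamma>0$ such that $s$ samples do not suffice for distinguishing $P$ from $P'$ up to relabeling, provided that all their probabilities are at most $\gamma/s$ and
$$\sum_{j\ge2}\frac{|M_j(P)-M_j(P')|}{\sqrt{1+\max(M_j(P),M_j(P'))}}\le\gamma,\qquad\text{where }M_j(P)=s^j\sum_iP(i)^j.$$

Fix $f\in\mathcal Y$ and $g\in\mathcal N$. By Part 1 it suffices to show that $q^*(f,g)=O(s^{2/3})$. Since $q^*(f,g)=O(\sqrt n)$, we may assume that $s\le\gamma'n^{3/4}$ for a small constant $\gamma'$. Then the condition on the probabilities holds, and the terms with $j\ge4$ sum to at most $\sum_{j\ge4}s(st/n)^{j-1}\le\gamma/2$.

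Since $s$ samples do suffice, the terms with $j=2,3$ must sum to at least $\gamma/2$. Using $F_j\ge1$, Eq. (13), and $s^{3/2}/n\le s/\sqrt n$, we obtain
$$\frac s{\sqrt n}\,|x_2-x_2'|+\frac{s^{3/2}}n\,x_2\,|x_3-x_3'|=\Omega(1).$$
On the other hand, for $q=s^{2/3}$,
$$\Delta_2=\frac s{\sqrt n}\left|\sqrt{x_2}-\sqrt{x_2'}\right|,\qquad\Delta_3=\frac{s^{7/6}}{n^{3/4}}\,x_2^{1/4}\left|\sqrt{x_3}-\sqrt{x'_3}\right|.$$
As $s\le n^{3/4}$, we have $s^{7/6}/n^{3/4}\ge s^{3/2}/n$. Hence $\Delta_2+\Delta_3=\Omega(1)$, and $q^*(f,g)=O(s^{2/3})$. ■

**Proof of Corollary 5:** Let $k=2d$. For the lower bound we use a variant of the even-versus-odd pair of [12]. Let $M=\lfloor2m/(k2^{k-2})\rfloor$. For every even $i\in[k]$, the distribution $P$ gives weight $\frac i{2m}$ to $M\binom ki$ elements, and $P'$ does the same for every odd $i\in[k]$. Both place the leftover mass on $O(1)$ elements of weight $1/m$.

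Then $P$ is $m$-grained, whereas $P'$ is at distance at least $M2^{k-2}/(2m)=1/k-o(1)$ from being so. Since $\sum_i(-1)^i\binom kii^j=0$ for $1\le j<k$, the functions that describe $P$ and $P'$ have the same $\kappa_j$ for $j<k$. The lower bound follows from Eq. (3).

For the upper bound, consider the degree-$k$ polynomial $u(x)=x(d-x)\prod_{i=1}^{d-1}(x-i)^2$. On $[0,d]$ it vanishes at the integers and is $\Omega(\mathrm{dist}(x,\mathbb Z)^2)$. If $P$ is $\epsilon$-far from being $m$-grained, then $\sum_i\mathrm{dist}(mP(i),\mathbb Z)>\epsilon m$. Indeed, otherwise rounding the values $mP(i)$ and correcting their sum would move $P$ by at most $\epsilon$.

Hence $\sum_iu(mP(i))$ is zero on yes-instances and, by Cauchy–Schwarz, is $\Omega(m)$ on no-instances. So each yes-instance differs from each no-instance by $\Omega(1)$ in some $F_j$ with $j\le k$. Claim 11 and Theorem 3 complete the proof. ■

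## Appendix A: Proof of Lemma 7

We may assume that $N$ is large and $T\le\sqrt N$. Throughout, $r\le T$.

Let $\mathcal M_r$ be the $\ell_2$-space of functions on partial injections of size $r$. Equip the functions of $\pi$ with the $L^2$-norm of the uniform distribution, and define
$$(\Phi_r\alpha)(\pi)=\sqrt{(N)_r}\sum_{M\subseteq\pi,\ |M|=r}\alpha(M),\qquad\text{so that}\qquad(\Phi_r^*F)(M)=\frac{\mathrm E[F\,|\,\pi\supseteq M]}{\sqrt{(N)_r}}.$$
The spaces $V_{\le r}=\Phi_r(\mathcal M_r)$ increase with $r$. Let $V_r$ be the orthogonal complement of $V_{\le r-1}$ in $V_{\le r}$. Summing over legal extensions, define
$$\partial_1\alpha(M,x)=\sum_z\alpha(M+(x,z)),\qquad\partial_2\alpha(M,z)=\sum_x\alpha(M+(x,z)),$$
and let $H_r=\ker\partial_1\cap\ker\partial_2\subseteq\mathcal M_r$, with $H_0=\mathcal M_0$.

**Claim 12** (the spaces $H_r$):

1. *$\mathrm{dist}(\alpha,H_r)^2\le(\|\partial_1\alpha\|^2+\|\partial_2\alpha\|^2)/(N-2r+1)$ for all $\alpha\in\mathcal M_r$.*
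2. *$\Phi_r(H_r^\perp)\subseteq V_{\le r-1}$ and $\Phi_r(H_r)=V_r$.*
3. *$\Phi_r^*\Phi_r$ preserves $H_r$, and on it is within $O(r/N)$ of the identity.*

**Proof:** We use standard facts on symmetric groups [11]. By Pieri's rule, the space of functions on injective $r$-tuples over $[N]$ decomposes under $S_N\times S_r$ as $\bigoplus S^\lambda\otimes S^\tau$. Here $\tau$ ranges over the partitions of $r$, and $\lambda$ is obtained from $\tau$ by adding $N-r$ boxes in distinct columns.

Let $d_i$ sum a function over its $i^{\rm th}$ coordinate, and let $\Lambda=\sum_id_i^*d_i$. The sum of all transpositions of $S_N$ acts as $\binom{N-r}2+\Lambda-r$ plus the sum of all transpositions of $S_r$. On an irreducible representation, such a sum acts as the total content of the diagram. Writing $\tau'_c$ for the height of column $c$ of $\tau$, we see that $\Lambda$ acts on $S^\lambda\otimes S^\tau$ as
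$$\sum_c(c-1-\tau'_c)-\binom{N-r}2+r,$$
where $c$ ranges over the columns that received a box.

This value is zero if these columns are $1,\dots,N-r$, that is, if $\lambda=(N-r,\tau)$. Any other choice replaces some columns $c\le r$ by columns $c>N-r$, and gives a value of at least $N-2r+1$.

Identify $\alpha$ with the matrix $A(\vec x,\vec z)=\alpha(\{(x_i,z_i)\}_i)$, which commutes with $S_r$. In the Frobenius norm,
$$\|A\|^2=r!\,\|\alpha\|^2,\qquad\langle A,\Lambda A+A\Lambda\rangle=r!\left(\|\partial_1\alpha\|^2+\|\partial_2\alpha\|^2\right).$$
Part 1 follows. Moreover, $\alpha\in H_r$ if and only if $A=\bigoplus_\tau A_\tau\otimes I$ is supported on the components with $\lambda=(N-r,\tau)$. In that case, writing $\varrho_\lambda$ for the representation on $S^\lambda$,
$$(\Phi_r\alpha)(\pi)=\frac{\sqrt{(N)_r}}{r!}\sum_\tau\dim(\tau)\cdot\mathrm{tr}\left(A_\tau\,\varrho_{(N-r,\tau)}(\pi)\right).$$

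This function is orthogonal to $V_{\le r-1}$, which involves only diagrams whose first row is longer than $N-r$. On the other hand, $H_r^\perp$ is spanned by the images of $\partial_1^*$ and $\partial_2^*$, and $\Phi_r$ sends these to combinations of indicators $1[\pi\supseteq M]$ with $|M|=r-1$. This proves Part 2, and shows that $\Phi_r^*(V_r)\subseteq H_r$.

Finally, by Schur orthogonality and the hook length formula, for non-zero $\alpha\in H_r$ the ratio $\|\Phi_r\alpha\|^2/\|\alpha\|^2$ is a weighted average of the numbers
$$\binom Nr\frac{\dim(\tau)}{\dim(N-r,\tau)}=\prod_{c\le r}\left(1+\frac{\tau'_c}{N-r-c+1}\right)=1+O(r/N).\qquad■$$

For $F=\sum_rF^{=r}\in V_{\le T}$, with $F^{=r}\in V_r$, define the database state $\widehat F=\sum_r\Phi_r^*F^{=r}$. By Claim 12, the map $F\mapsto\widehat F$ preserves norms up to a factor of $1+O(T/N)$.

Fix $x$. Let $F_z$ be the restriction of $F$ to $\pi(x)=z$, viewed as a function on bijections between two sets of size $N-1$. Let
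$$\widehat F^x=\frac1{\sqrt N}\sum_{z,M}\widehat{F_z}(M)\,|M+(x,z)\rangle.$$

**Claim 13** (revealing one value): *For $F\in V_{\le T}$, it holds that $\|\widehat F^x-C_x\widehat F\|=O(N^{-1/2})\,\|F\|$, where $C_x$ is the reflection of the lazy permutation oracle.*

**Proof:** First let $F=\Phi_r\alpha$ with $\alpha\in H_r$. Since $F\in V_r$, each $F_z$ has components only at levels $r-1$ and $r$. So $\widehat F^x$ is supported on databases of sizes $r$ and $r+1$.

For $|M|=r-1$, the formula for $\Phi^*$ gives
$$\frac{\widehat{F_z}(M)}{\sqrt N}=\frac{\mathrm E[F\,|\,\pi\supseteq M+(x,z)]}{\sqrt{(N)_r}}=\widehat F(M+(x,z)).$$
Since $\partial_1\widehat F=0$, the operator $C_x$ fixes the part of $\widehat F$ that is defined at $x$, and moves the other part to size $r+1$. Thus $\widehat F^x$ and $C_x\widehat F$ agree exactly at size $r$.

We turn to size $r+1$, using primes for the objects that refer to sets of size $N-1$. Let $\alpha_z$ be the restriction of $\alpha$ to injections that avoid $x$ and $z$, and let $\bar\alpha_z$ be its projection on $H'_r$. By Part 2 of Claim 12,
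$$F_z^{=r}=\sqrt{N/(N-r)}\;\Phi'_r\bar\alpha_z.$$
Also, $\sum_z\|\alpha_z\|^2\le(N-r)\|\alpha\|^2$. By Part 3 of Claim 12, up to a total error of $O(r/N)\|\alpha\|$, the slices $x\mapsto z$ of $\widehat F^x$ and of $C_x\widehat F$ are therefore $\bar\alpha_z/\sqrt{N-r}$ and $\alpha_z/\sqrt{N-r}$, respectively.

Since $\alpha\in H_r$, we have
$$\partial_1\alpha_z(M,x')=-\alpha(M+(x',z)),\qquad\partial_2\alpha_z(M,z')=-\alpha(M+(x,z')).$$
Both have norm at most $\|\alpha\|$, so Part 1 of Claim 12 gives $\|\alpha_z-\bar\alpha_z\|^2=O(1/N)\|\alpha\|^2$. Summing over $z$, dividing by $N-r$, and using $r\le\sqrt N$, we get the claim for $F\in V_r$. The errors for different $r$ lie on different database sizes, so the general case follows. ■

Claim 13 extends coordinatewise to vector-valued $F$. The state of the algorithm, as a function of $\pi$, always lies in $V_{\le T}$. If a query at $x$ turns $F$ into $G$, then $G_z=U_zF_z$, and so $\widehat G^x=O_x\widehat F^x$. Using Claim 13 twice, we get
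$$\|\widehat G-C_xO_xC_x\widehat F\|=O(N^{-1/2})\,\|F\|.$$
The same bound holds for queries in superposition, since the components with different $x$ are orthogonal.

Initially, $\widehat F$ is the algorithm's starting state together with the empty database. The algorithm's own unitaries and its final projection commute with the map $F\mapsto\widehat F$. Hence the two acceptance probabilities differ by $O(T/\sqrt N)$, which proves Lemma 7. ■
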